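# Best Lipschitz constants of objective functions in multistage stochastic nonlinear programming problems with monotone right-hand-side noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaňková proved that the objective functions of a multistage stochastic nonlinear program are Lipschitz if the data are Lipschitz, the random vectors are independent and a constraint qualification holds. Her constant is exponential in the number of stages. We extend this theorem to problems in which a change of the history may be compensated partly, or wholly, by right-hand-side noise. This noise is assumed to be independent across stages and to enter monotonically, and the cost is then assumed to be bounded and Lipschitz. For arbitrary noise distributions we determine the exact worst-case modulus of continuity of the expected objective functions. We also obtain a necessary and sufficient condition for the whole class to be Lipschitz, and a formula for the best constant. When the noise does all the compensation, neither convexity nor a constraint qualification is needed. If, moreover, the stages have the same constants and noise law and any other randomness is independent of the past, the best constant, when finite, grows at a rate between the square root and the first power of the horizon.

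**Keywords**

multistage stochastic programming, objective functions, best Lipschitz constant, random right-hand side, increasing sets, isotonic regression

## 1 INTRODUCTION

Let $M\ge1$. For $j=0,\dots,M$, let

- $x^j\in X^j$ be the decision of stage $j$, where $X^j$ is a nonempty Borel subset of a Euclidean space;
- $\xi^j=(\zeta^j,\eta^j)$ be the random vector observed after $x^j$, with realization $z^j=(w^j,y^j)\in Z^j\times\mathbb R^{m_j}$, where $Z^j$ is a Borel subset of a Euclidean space, $m_j\ge0$ and $m_M=0$;
- $\bar x^j=(x^0,\dots,x^j)$ and $\bar z^j=(z^0,\dots,z^j)$;
- $v^j=(\bar x^j,\bar z^{j-1})$ and $u^j=(v^j,w^j)$, so that $(u^j,y^j)$ is the whole history $(\bar x^j,\bar z^j)$.

Given the past, $\zeta^j$ and $\eta^j$ are independent. The law of $\zeta^j$ is a Borel kernel $\pi_j(\cdot\mid v^j)$, and $\eta^j$ has a fixed law $\mu_j$. For Borel functions $f_i^{j+1}$ and $h_i^{j+1}$, put

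$$K^{j+1}(u,y)=\{x\in X^{j+1}: f_i^{j+1}(x)\le h_i^{j+1}(u,y),\ i=1,\dots,l_{j+1}\}.$$

Given a cost $g^M(\bar x^M,\bar z^M)$, the problem is to minimize $Q^0$ over $X^0$, where

$$Q^j(v)=\iint g^j(v,w,y)\,\mu_j(dy)\,\pi_j(dw\mid v),\qquad g^j(u,y)=\inf_{x\in K^{j+1}(u,y)}Q^{j+1}(u,y,x)\quad(j<M). \tag{1}$$

Thus $Q^j$ is the objective function minimized at stage $j$, and $g^j$ is its integrand.

Kaňková (1996, Theorem 1) treats independent random vectors with finite means, an $L$-Lipschitz cost and $L_i(j)$-Lipschitz functions $h_i^{j+1}$. She requires compact feasible sets or a bounded cost. She also requires one of three constraint qualifications, which make $K^{j+1}$ Lipschitz in the right-hand side, in the Hausdorff distance, with a constant $C(j+1)$. Her conclusion is that $g^k$ is Lipschitz with the constant

$$L\prod_{j=k}^{M-1}\Big[1+C(j+1)\sum_iL_i(j)\Big]. \tag{2}$$

Later work has mostly kept the regularity of the feasible sets and the stage-by-stage recursion. Hinderer (2005) combines the Hausdorff distance with the Kantorovich distance of transition laws; see also Papi and Sbaraglia (2002), Akian, Chancelier and Tran (2020), and Yang, Chen and Xu (2025). For convex problems with extended relatively complete recourse, constants linear in the horizon are available; see Leclère (2026). Without regularity, $g^k$ need not be Lipschitz. Zhang and Sun (2022) then regularize the problem, and Wang and Blanchet (2026) obtain Lipschitz value functions by passing to a distributionally robust model. The closest predecessor of our approach is Schultz (1993, 1995). He showed that, for two-stage mixed-integer linear recourse, conditions on the distribution can make the *expected* recourse function Lipschitz.

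The aim of this paper is one theorem that covers both sources of regularity, the constraints and the noise, and whose bound is optimal for every horizon and all laws $\mu_j$. Under assumptions A.1, A.2 and A.3a below, the best Lipschitz constant of $Q^k$ over the class is

$$La_M+B\Big[\sum_{j=k}^{M-1}a_j\theta_j+\mathsf E\Big(\sum_{j=k}^{M-1}a_jS_j\Big)^+\Big].$$

Here $B$ bounds the cost, and the $a_j$ are explicit amplification factors. The numbers $\theta_j$ and the independent random variables $S_j$ are computed from the individual stages. If they do not exist, some problem of the class has a non-Lipschitz $Q^k$.

The case $m_j=0$ contains Kaňková's theorem, with a smaller constant and with dependence allowed. That case uses the customary argument. The new part is the exact treatment of the noise $\eta$, for which we know no earlier result of this kind.

Several tools are borrowed. Lemma 1 is a standard property of isotonic regression (Barlow et al. 1972), used in the spirit of the least favourable pairs of Huber and Strassen (1973). The two-parameter induction in Theorem 1 is modelled on composition theorems of differential privacy (Kairouz, Oh and Viswanath 2017; Dong, Roth and Su 2022). Derivatives of the measure of an increasing set under translation were studied by Keller, Mossel and Sen (2012). For a scalar continuous density, $S_j$ is, up to sign and scale, the projected score of Feng et al. (2024).

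**Remark 1** Under A.3a, the functions in (1) are bounded and lower semianalytic, hence universally measurable. Indeed, partial infima and integrals with respect to Borel kernels preserve lower semianalyticity (Bertsekas and Shreve 1978, Propositions 7.47 and 7.48). Under A.3b, they are shown below to be finite and Lipschitz.

## 2 SOME DEFINITIONS AND AUXILIARY ASSERTIONS

Norms are Euclidean and inequalities between vectors are coordinatewise. "Increasing" means nondecreasing in every coordinate. For two histories $s,s'$ of the same type, let $\varrho(s,s')$ be the norm of $s-s'$ after each $y$-coordinate of this difference has been replaced by its positive part. Then $\varrho(s,s')\le\|s-s'\|$, and $\varrho(s,s')=0$ means that $s'$ arises from $s$ by increasing $y$-coordinates.

We use the following assumptions.

**A.1** For each $j<M$ there are $\kappa_j\ge0$ and $b^j\in\mathbb R^{m_j}_+$ with the following property. If $\varrho(u,u')\le d$, $y'\ge y+d\,b^j$ and $x\in K^{j+1}(u,y)$, then some $x'\in K^{j+1}(u',y')$ satisfies $\|x-x'\|\le\kappa_jd$.

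**A.2** For each $j\le M$ there is $\lambda_j\ge0$ such that any two laws $\pi_j(\cdot\mid v)$ and $\pi_j(\cdot\mid v')$ have a coupling with $\|w-w'\|\le\lambda_j\varrho(v,v')$ almost surely.

**A.3** For some $L>0$, $g^M(s')-g^M(s)\le L\varrho(s,s')$ for all $s,s'$. Equivalently, $g^M$ is $L$-Lipschitz and nonincreasing in the $y$-coordinates. In addition, one of the following holds.

- a. $0\le g^M\le B$ for some $B>0$. In (1) we then put $\inf\emptyset=B$.
- b. All $m_j=0$, all feasible sets are nonempty and compact, and all laws $\pi_j(\cdot\mid v)$ have finite means.

The convention in A.3a has no effect on histories in the supports of the noise if the feasible sets are nonempty along all such histories. Assumption A.2 holds with $\lambda_j=0$ if $\zeta^j$ is independent of the past. Assumption A.1 covers three situations.

*Regular constraints.* Let all $m_j=0$, and let the feasible sets be nonempty, closed and Lipschitz in the right-hand side with the constant $C(j+1)$. Then A.1 holds with $\kappa_j=C(j+1)(\sum_iL_i(j)^2)^{1/2}$.

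*Arbitrary constraints with additive noise.* Let $h_i^{j+1}(u,y)=\tilde h_i(u)+y_i$, where $\tilde h_i$ is $L_i(j)$-Lipschitz and increasing in the earlier $y$-coordinates. Taking $x'=x$ gives A.1 with $\kappa_j=0$ and $b_i^j=L_i(j)$. If one scalar $y$ is added to all constraints, take $b^j=\max_iL_i(j)$. Nothing beyond measurability is required of $f_i^{j+1}$ and $X^{j+1}$, so integer variables are allowed.

*Both kinds together.* Intersect the preceding set with a nonempty closed set that does not depend on the $y$-coordinates and is $\kappa_j$-Lipschitz in $u$. If $f_i^{j+1}$ is $F_i$-Lipschitz, A.1 holds with $b_i^j=L_i(j)+\kappa_jF_i$.

We now turn to the noise. A set $A\subset\mathbb R^m$ is *increasing* if $A+\mathbb R^m_+\subset A$. For Borel probability measures $P,P'$ on $\mathbb R^m$ and $\alpha,\beta\ge0$, define

$$H(\alpha,\beta)=\sup\{\alpha P(A)-\beta P'(A): A\text{ closed and increasing}\}. \tag{3}$$

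For $m=0$ this equals $(\alpha-\beta)^+$. Put $\nu=P+P'$, and let "measurable" refer to the completion of $\nu$. The supremum in (3) does not change if all measurable increasing sets are admitted. To see this, approximate such a set $A$ from inside by compact sets $C$, and note that $C+\mathbb R^m_+$ is a closed increasing subset of $A$.

**Lemma 1** *There is an increasing measurable function $r:\mathbb R^m\to[0,1]$ such that*

$$\int\phi\,dP\le\int\phi\,r\,d\nu,\qquad\int\phi\,dP'\ge\int\phi\,(1-r)\,d\nu \tag{4}$$

*for every bounded increasing measurable $\phi$. Both relations hold with equality for $\phi=\psi(r)$, where $\psi$ is any bounded Borel function. In particular, $r\nu$ and $(1-r)\nu$ are probability measures.*

**Proof.** Let $\mathcal C$ be the closure in $L^2(\nu)$ of the convex cone of bounded increasing measurable functions. Let $r$ be the projection of $r_0=dP/d\nu$ onto $\mathcal C$. Truncation to $[0,1]$ maps $\mathcal C$ into itself and does not increase the distance to $r_0$, so $0\le r\le1$. Hence $r$ is an almost everywhere limit of increasing functions with values in $[0,1]$. Their upper limit is an increasing version of $r$.

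Since $r+\phi\in\mathcal C$, we have $\int(r_0-r)\phi\,d\nu\le0$. This is equivalent to each inequality in (4). If $\psi$ is Lipschitz, then $r\pm t\psi(r)\in\mathcal C$ for small $t>0$, which gives equality. Equality extends to bounded Borel $\psi$ because Lipschitz functions determine finite measures on $[0,1]$. $\square$

**Lemma 2** *Let $H_1$, $H_2$ and $H_{12}$ be the functions (3) of the pairs $(P_1,P_1')$, $(P_2,P_2')$ and $(P_1\otimes P_2,P_1'\otimes P_2')$. If $r$ and $\nu$ belong to the first pair, then*

$$H_1(\alpha,\beta)=\int(\alpha r-\beta(1-r))^+d\nu,\qquad H_{12}(\alpha,\beta)=\int H_2(\alpha r,\beta(1-r))\,d\nu. \tag{5}$$

**Proof.** By (4), every closed increasing $A$ satisfies $\alpha P_1(A)-\beta P_1'(A)\le\int_A(\alpha r-\beta(1-r))\,d\nu$. Equality holds for the measurable increasing set $\{\alpha r>\beta(1-r)\}$. This proves the first formula and identifies a maximizing set.

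Let $A$ be closed and increasing in the product space. Its sections $A_y$ are closed and increasing, and $P_2(A_y)$ and $P_2'(A_y)$ increase with $y$. Thus (4) gives

$$\begin{aligned}\alpha(P_1\otimes P_2)(A)-\beta(P_1'\otimes P_2')(A)&\le\int\big[\alpha rP_2(A_y)-\beta(1-r)P_2'(A_y)\big]\nu(dy)\\&\le\int H_2(\alpha r,\beta(1-r))\,d\nu.\end{aligned}$$

Let $\tilde r$ be the function of Lemma 1 for the second pair, and consider the measurable increasing set

$$A=\{(y,\tilde y):\alpha r(y)\tilde r(\tilde y)>\beta(1-r(y))(1-\tilde r(\tilde y))\}.$$

The measures of its sections are Borel functions of $r(y)$, so the first inequality above is an equality. Its sections are maximizing sets for $H_2$, so the second one is an equality too. $\square$

For a law $\mu$ on $\mathbb R^m$ and $b\in\mathbb R^m_+$, let $H^t$ be the function (3) for $P=\mu$ and $P'(A)=\mu(A+tb)$. Put

$$D(t)=H^t(1,1),\qquad\gamma=\sup_{t>0}\frac{D(t)}t,\qquad G^t(c)=\frac{H^t(1,1-tc)}t\quad(c\le1/t).$$

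**Lemma 3** *The following assertions hold.*

1. *$D(t)/t\to\gamma$ as $t\downarrow0$.*
2. *If $\gamma<\infty$, then $G(c)=\lim_{t\downarrow0}G^t(c)$ exists for every real $c$. There are a unique $\theta\ge0$ and an integrable random variable $S$, unique in law, such that*
$$G(c)=\theta+\mathsf E(S+c)^+. \tag{6}$$
*Moreover, $\theta+\mathsf ES\ge0$ and $\gamma=\theta+\mathsf ES^+$. We call $(\theta,S)$ the characteristics of $(\mu,b)$.*
3. *If $\gamma<\infty$ and $a>0$, the characteristics of $(\mu,ab)$ are $(a\theta,aS)$.*
4. *If $(\mu_1,b_1)$ and $(\mu_2,b_2)$ have finite $\gamma_1$ and $\gamma_2$, then $(\mu_1\otimes\mu_2,(b_1,b_2))$ has finite $\gamma$. Its characteristics are $(\theta_1+\theta_2,S_1+S_2)$, with $S_1$ and $S_2$ independent.*

**Proof.** 1. Translates of increasing sets are increasing, and $A+tb$ shrinks as $t$ grows. Hence $D$ is nondecreasing and subadditive. It follows that $D(T)\le\lceil T/t\rceil D(t)$, so $D(T)/T\le\liminf_{t\downarrow0}D(t)/t$ for every $T>0$.

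2. Fix $c$ and put $\chi(t)=H^t(1,e^{-ct})$. For some constant $C$ we have $0\le\chi(t)\le Ct$ on $[0,1]$. Adding and subtracting $e^{-ct}\mu(A+tb)$ shows that

$$\chi(t+s)\le\chi(t)+e^{-ct}\chi(s).$$

For $0<t<T\le1$, division of $T$ by $t$ with remainder therefore gives

$$\chi(T)\le e^{|c|T}\big(T\chi(t)/t+Ct\big).$$

Take the lower limit as $t\downarrow0$, divide by $T$, and take the upper limit as $T\downarrow0$. We see that $\chi(t)/t$ converges. Since $\chi(t)-tG^t(c)=O(t^2)$, the limit $G(c)$ exists.

Each $G^t$ is convex and 1-Lipschitz, and $c^+\le G^t(c)\le c^++\gamma$. Thus the convergence is locally uniform, and $G$ has the same properties. The right derivative of $G$ is then a distribution function; let it be that of $-S$. Integration gives (6) with $\theta=G(-\infty)$. Letting $c\to\infty$ in $0\le G(c)-c=\theta+\mathsf E\max(S,-c)$ shows that $S$ is integrable and $\theta+\mathsf ES\ge0$. Finally, $G(0)=\gamma$ by assertion 1.

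3. Replacing $b$ by $ab$ replaces $G(c)$ by $aG(c/a)$.

4. For each $t$, take $r$ and $\nu$ from Lemma 1 for the first factor. Regard

$$S^t=\frac1t\Big(\frac r{1-r}-1\Big)$$

as a random variable under the probability measure $(1-r)\nu$. By (5),

$$G_1^t(c)=t^{-1}\nu(r=1)+\mathsf E(S^t+c)^+.$$

Pointwise convergence of convex functions implies convergence of their right derivatives wherever the limit is differentiable. Hence $S^t\to S_1$ in law.

The function $R^t(\alpha,\beta)=H_2^t(\alpha,\beta)-(\alpha-\beta)^+$ is positively homogeneous and satisfies $0\le R^t(\alpha,\beta)\le\beta t\gamma_2$. Subtracting the two formulas in (5), we obtain

$$G_{12}^t(c)-G_1^t(c)=\mathsf E\,\Phi^t(S^t),\qquad\Phi^t(s)=t^{-1}R^t(1+ts,1-tc).$$

Here $0\le\Phi^t\le(1-tc)\gamma_2$. The choice $c=0$ gives $\gamma_{12}\le\gamma_1+\gamma_2$. For $1+ts>0$, homogeneity gives

$$\Phi^t(s)=(1+ts)\big[G_2^t(c')-(c')^+\big],\qquad c'=\frac{s+c}{1+ts}.$$

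Thus $\Phi^t(s)$ converges, uniformly for bounded $s$, to the bounded continuous function $G_2(s+c)-(s+c)^+$. Consequently,

$$G_{12}(c)=\theta_1+\mathsf EG_2(S_1+c)=\theta_1+\theta_2+\mathsf E(S_1+S_2+c)^+.\qquad\square$$

The next assertion makes the characteristics computable. Together with Lemma 3, it covers all vectors with independent coordinates.

**Lemma 4** *Let $m=1$, $b=1$, and let $F$ be the distribution function of $\mu$. Then $\gamma<\infty$ if and only if $\mu$ has a bounded density $p$. In that case*

$$G(c)=\operatorname*{ess\,sup}_y\,\big[p(y)+c(1-F(y))\big]. \tag{7}$$

*If $p$ is log-concave and absolutely continuous on $\mathbb R$, then $\theta=0$ and $S=-p'(\eta)/p(\eta)$, where $\eta$ has the law $\mu$. For arbitrary $m$ and $b$, a bounded density with bounded support gives $\gamma<\infty$.*

**Proof.** On the line it suffices to consider the sets $[y,\infty)$. Hence $\gamma$ is the Lipschitz constant of $F$. If it is finite, then

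$$\chi(t)=\sup_y\int_0^te^{-cs}\big[p+c(1-F)\big](y+s)\,ds,$$

and (7) follows from Lebesgue's differentiation theorem.

In the log-concave case, $p(y)+c(1-F(y))=\int_y^\infty(c-p'/p)\,p$. Since $-p'/p$ is increasing on the support, the supremum equals $\mathsf E(c-p'(\eta)/p(\eta))^+$.

For the last assertion, let $b\ne0$. The set $A\setminus(A+tb)$ meets each line parallel to $b$ in an interval of length at most $t\|b\|$. Fubini's theorem gives $D(t)=O(t)$. $\square$

## 3 THE MAIN RESULTS

Fix $k\in\{0,\dots,M\}$ and put

$$a_j=\sqrt{1+\lambda_j^2}\,\prod_{i=k}^{j-1}\sqrt{(1+\kappa_i^2)(1+\lambda_i^2)},\qquad j=k,\dots,M.$$

Let $\bar\mu=\mu_k\otimes\dots\otimes\mu_{M-1}$ and $\bar b=(a_kb^k,\dots,a_{M-1}b^{M-1})$. For $\delta>0$ define

$$\bar D(\delta)=\sup_A\big[\bar\mu(A)-\bar\mu(A+\delta\bar b)\big],\qquad\varepsilon=\min(B,La_M\delta),\qquad\omega(\delta)=\varepsilon+(B-\varepsilon)\bar D(\delta),$$

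where $A$ runs over the closed increasing sets.

Let $\gamma_j$ be the number $\gamma$ of $(\mu_j,b^j)$. If $\gamma_k,\dots,\gamma_{M-1}$ are finite, let $(\theta_j,S_j)$ be the corresponding characteristics, with independent $S_j$, and put

$$\Lambda=\sum_{j=k}^{M-1}a_j\theta_j+\mathsf E\Big(\sum_{j=k}^{M-1}a_jS_j\Big)^+,\qquad\bar L(k)=La_M+B\Lambda. \tag{8}$$

If all $m_j=0$, then $\Lambda=0$ and we read (8) as $\bar L(k)=La_M$. By Lemma 3,

$$\Lambda=\sup_{\delta>0}\frac{\bar D(\delta)}\delta=\lim_{\delta\downarrow0}\frac{\bar D(\delta)}\delta. \tag{9}$$

**Theorem 1** *If A.1, A.2 and A.3 are fulfilled, then*

1. *in case A.3a, for arbitrary laws $\mu_j$,*
$$|Q^k(v)-Q^k(v')|\le\omega(\delta)\quad\text{whenever }\|v-v'\|\le\delta;$$
2. *if $\gamma_k,\dots,\gamma_{M-1}$ are finite, $Q^k$ is finite and Lipschitz with the constant $\bar L(k)$;*
3. *if, in addition, $k<M$ and $m_k=0$, then $g^k$ is finite and Lipschitz with the constant $\sqrt{1+\kappa_k^2}\,\bar L(k+1)$.*

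**Proof.** Assume A.3a first. Put $V^j=B-g^j$, $W^j=B-Q^j$ and $\bar V^j(u)=\int V^j(u,y)\,\mu_j(dy)$. These functions have values in $[0,B]$. Moreover, $V^j(u,y)$ is the supremum of $W^{j+1}(u,y,\cdot)$ over $K^{j+1}(u,y)$, with $\sup\emptyset=0$.

The functions $V^j$ and $W^j$ are increasing in all $y$-coordinates. For $V^M$ this is A.3. The property passes from $V^j$ to $W^j$ because, by A.2, the kernels coincide when $\varrho(v,v')=0$. It passes from $W^{j+1}$ to $V^j$ by A.1 with $d=0$.

Fix $\delta>0$ and put $t^j=\delta a_jb^j$. Let $P_j=\mu_j$, and let $P_j'$ be the law of $\eta^j-t^j$. Denote by $H_j$ the function (3) of the pair

$$(P_j\otimes\dots\otimes P_{M-1},\ P_j'\otimes\dots\otimes P_{M-1}').$$

Then $H_M(\alpha,\beta)=(\alpha-\beta)^+$ and $H_k(1,1)=\bar D(\delta)$. Put

$$T_j(\alpha,\beta)=\alpha\varepsilon+(B-\varepsilon)H_j(\alpha,\beta)\ge0.$$

For $j=M,\dots,k$ we prove that, for all $\alpha,\beta\ge0$,

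$$\alpha\bar V^j(u)-\beta\bar V^j(u')\le T_j(\alpha,\beta)\quad\text{if }\varrho(u,u')\le a_j\delta, \tag{10}$$

$$\alpha W^j(v)-\beta W^j(v')\le T_j(\alpha,\beta)\quad\text{if }\varrho(v,v')\le\frac{a_j\delta}{\sqrt{1+\lambda_j^2}}. \tag{11}$$

*Relation (10) holds for $j=M$.* Here $\bar V^M=V^M$. Put $q=\min(V^M(u'),B-\varepsilon)$. By A.3, $V^M(u)\le\varepsilon+q$, and clearly $V^M(u')\ge q$. The left side of (10) is therefore at most $\alpha\varepsilon+(\alpha-\beta)q\le T_M(\alpha,\beta)$.

*Relation (10) implies (11).* Under the coupling of A.2, almost surely

$$\varrho\big((v,w),(v',w')\big)\le\sqrt{1+\lambda_j^2}\,\varrho(v,v')\le a_j\delta.$$

It remains to integrate (10) with respect to this coupling.

*Relation (11) for $j+1$ implies (10) for $j$.* Let $\varrho(u,u')\le a_j\delta$, and define the increasing functions

$$\phi(y)=V^j(u,y),\qquad\tilde\phi(y)=V^j(u',y+t^j).$$

For $x\in K^{j+1}(u,y)$, A.1 gives $x'\in K^{j+1}(u',y+t^j)$ with $\|x-x'\|\le\kappa_ja_j\delta$. The shift $t^j\ge0$ contributes nothing to $\varrho$. Hence

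$$\varrho\big((u,y,x),(u',y+t^j,x')\big)\le\sqrt{1+\kappa_j^2}\,a_j\delta=\frac{a_{j+1}\delta}{\sqrt{1+\lambda_{j+1}^2}}.$$

Apply (11), bound $W^{j+1}(u',y+t^j,x')$ by $\tilde\phi(y)$, and take the supremum over $x$. This gives

$$\alpha\phi(y)-\beta\tilde\phi(y)\le T_{j+1}(\alpha,\beta)\quad\text{for all }y\text{ and all }\alpha,\beta\ge0. \tag{12}$$

If $K^{j+1}(u,y)$ is empty, (12) holds because $\phi(y)=0$.

Take $r$ and $\nu$ from Lemma 1 for $(P_j,P_j')$. We use (4), then (12) with the weights $\alpha r(y)$ and $\beta(1-r(y))$, and finally (5) together with $\int r\,d\nu=1$:

$$\begin{aligned}\alpha\bar V^j(u)-\beta\bar V^j(u')&=\alpha\int\phi\,dP_j-\beta\int\tilde\phi\,dP_j'\\&\le\int\big[\alpha r\phi-\beta(1-r)\tilde\phi\big]d\nu\\&\le\int T_{j+1}(\alpha r,\beta(1-r))\,d\nu=T_j(\alpha,\beta).\end{aligned}$$

The induction is complete.

Now take $j=k$ and $\alpha=\beta=1$ in (11). Since $a_k=\sqrt{1+\lambda_k^2}$ and $v,v'$ can be interchanged, assertion 1 follows. By (9), $\omega(\delta)\le\bar L(k)\delta$, which is assertion 2.

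For assertion 3, use A.1 with $d=\|u-u'\|$. Each $x\in K^{k+1}(u)$ has a partner $x'\in K^{k+1}(u')$ with

$$\|(u,x)-(u',x')\|\le\sqrt{1+\kappa_k^2}\,\|u-u'\|.$$

Apply the Lipschitz property of $Q^{k+1}$, take the infimum over $x$, and interchange $u$ and $u'$. If $K^{k+1}(u)$ is empty, the required inequality follows from $g^k(u')\le B=g^k(u)$.

Finally, assume A.3b. If $g^j$ is finite and $\ell$-Lipschitz, it is integrable, and A.2 shows that $Q^j$ is $\sqrt{1+\lambda_j^2}\,\ell$-Lipschitz. If $Q^{j+1}$ is finite and $\ell$-Lipschitz, then $g^j$ is finite by compactness, and the preceding paragraph shows that it is $\sqrt{1+\kappa_j^2}\,\ell$-Lipschitz. Backward induction proves assertions 2 and 3. $\square$

**Remark 2** In the setting of Kaňková (1996), take $m_j=0$ and $\lambda_j=0$, let $Z^j$ be the supports, and add a constant to a bounded cost if necessary. Her Lemma 1 supplies A.1. Assertion 3 then replaces (2) by the smaller constant

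$$L\prod_{j=k}^{M-1}\Big[1+C(j+1)^2\sum_iL_i(j)^2\Big]^{1/2}.$$

The integrability assertion of her theorem follows from the Lipschitz property and the finite means.

We next show that the bounds for $Q^k$ cannot be improved. Fix $M$, $k$, $L>0$, $B>0$ and all $\kappa_j,\lambda_j,b^j,\mu_j$. Let $\mathcal P$ be the class of all problems (1) fulfilling A.1, A.2 and A.3a with these data. The decision spaces, constraints, kernels $\pi_j$ and cost are otherwise arbitrary.

**Theorem 2** *For the class $\mathcal P$ the following assertions hold.*

1. *For every $\delta>0$, the supremum of $|Q^k(v)-Q^k(v')|$ over $\mathcal P$ and over $\|v-v'\|\le\delta$ equals $\omega(\delta)$.*
2. *The function $Q^k$ is Lipschitz for every problem in $\mathcal P$ if and only if $\gamma_k,\dots,\gamma_{M-1}$ are finite.*
3. *In that case, $\bar L(k)$ is the smallest Lipschitz constant valid throughout $\mathcal P$.*

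**Proof.** 1. Theorem 1 gives the upper bound. For the lower bound, fix $0<L'<L$ and put $\varepsilon'=\min(B,L'a_M\delta)$. Let $\phi$ be an increasing Lipschitz function on the space of $\bar\mu$, with values in $[0,1]$. Choose $\sigma>0$ such that $L'+B\sigma\operatorname{Lip}\phi\le L$.

Let $x^0,\dots,x^k$ be unconstrained scalars, let $\zeta^j=0$ for $j<k$, and write $\tau^k=x^k$. For $k\le j<M$, let $x^{j+1}=(\tau^{j+1},q^j)\in\mathbb R\times\mathbb R^{m_j}$. For $j\ge k$, let $\zeta^j$ be the deterministic scalar $\lambda_j\|(\tau^k,w^k,\dots,w^{j-1},\tau^j)\|$, and put

$$n_j=\|(\tau^k,w^k,\dots,\tau^j,w^j)\|.$$

The constraints of stage $j+1$ and the cost are

$$\tau^{j+1}=\kappa_jn_j,\qquad\sigma q^j\le y^j-n_jb^j,$$

$$g^M=\min(L'n_M,\varepsilon')+(B-\varepsilon')\big[1-\phi(\sigma q^k,\dots,\sigma q^{M-1})\big].$$

The equality is understood as two inequalities. Since $|n_j(u)-n_j(u')|\le\varrho(u,u')$, assumption A.1 holds with $x'=(\kappa_jn_j(u'),q^j)$. Assumptions A.2 and A.3a hold by construction.

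Along every feasible trajectory, $n_j=a_j|x^k|$. The variables $q^j$ enter no later constraint, and the cost is nonincreasing in them. It is therefore optimal to take $\sigma q^j=y^j-n_jb^j$. Consequently, the values of $Q^k$ at $x^k=\delta$ and $x^k=0$ differ by

$$\varepsilon'+(B-\varepsilon')\int\big[\phi(y)-\phi(y-\delta\bar b)\big]\bar\mu(dy).$$

For a nonempty closed increasing set $A$, the functions $(1-n\operatorname{dist}(\cdot,A))^+$ are increasing and Lipschitz, and they tend to the indicator of $A$ as $n\to\infty$. So the integral can be made arbitrarily close to $\bar D(\delta)$. Letting $L'\uparrow L$ proves assertion 1.

2. Sufficiency is part of Theorem 1. Suppose that $\gamma_j=\infty$ for some $j\in\{k,\dots,M-1\}$. By the approximation just used, there are $t_n>0$ and continuous increasing functions $\phi_n:\mathbb R^{m_j}\to[0,1]$ such that

$$\int\big[\phi_n(y)-\phi_n(y-t_nb^j)\big]\mu_j(dy)\ge4^nt_n.$$

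Put $\phi=\sum_{n\ge1}2^{-n}\phi_n$ and $c=\min(L,B)$. Let all $\zeta^i$ vanish, and let all decisions except $x^{j+1}$ be unconstrained scalars. At stage $j+1$, take

$$X^{j+1}=\{(q,\tau):0\le\tau\le\phi(q)\},\qquad q\le y^j-|x^k|b^j,$$

and let $g^M=c(1-\tau)$. This problem belongs to $\mathcal P$, since A.1 holds with $x'=x$. We have

$$Q^k=c-c\int\phi(y-|x^k|b^j)\,\mu_j(dy).$$

The values at $x^k=t_n$ and $x^k=0$ differ by at least $c\,2^nt_n$. Hence $Q^k$ is not Lipschitz.

3. By (9), $\omega(\delta)/\delta\to\bar L(k)$ as $\delta\downarrow0$. Now apply assertion 1. $\square$

Formula (8) determines how the best constant depends on the horizon. For arbitrary constraints with additive noise and independent $\zeta^j$, all $a_j$ equal one, and no product remains.

**Corollary 1** *Let $\kappa_j=\lambda_j=0$ for all $j$. Let $(\mu_j,b^j)=(\mu,b)$ for all $j<M$, where $b\ne0$ and $\gamma<\infty$, and put $N=M-k$. Then the best Lipschitz constant of $Q^k$ over $\mathcal P$ is $L+B\Lambda_N$, where*

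$$\Lambda_N=N\theta+\mathsf E(S_1+\dots+S_N)^+$$

*and the $S_i$ are independent copies of $S$. Moreover,*

1. *$\Lambda_N\le N\gamma$ and $\Lambda_N/N\to\theta+(\mathsf ES)^+$;*
2. *if this limit is zero, then $\Lambda_N/\sqrt N\to(\mathsf ES^2/2\pi)^{1/2}\in(0,\infty]$.*

*In particular, $\Lambda_N$ is never $o(\sqrt N)$. It is $O(\sqrt N)$ if and only if $\theta=0$, $\mathsf ES=0$ and $\mathsf ES^2<\infty$.*

**Proof.** The formula follows from (8) and Theorem 2. Assertion 1 follows from the subadditivity of the positive part and the law of large numbers in $L^1$.

If the limit is zero, then $\theta=0$, and $\theta+\mathsf ES\ge0$ forces $\mathsf ES=0$. For finite variance, assertion 2 follows from the central limit theorem and uniform integrability. For infinite variance, replace each $S_i$ by its conditional expectation with respect to a finite partition of its range. By Jensen's inequality this does not increase $\mathsf E(\sum S_i)^+$, and the resulting variance can be made arbitrarily large.

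Finally, choose $i$ with $b_i>0$. The half-spaces $\{y_i\ge s\}$ show that $\gamma>0$. Since $\gamma=\mathsf ES^+$ in this case, $\mathsf ES^2>0$. $\square$

We give four scalar examples with $b=1$, all computed by Lemma 4. For another $b>0$, multiply $\Lambda_N$ by $b$.

a. *Normal law with variance $\sigma^2$.* Here $\theta=0$ and $S$ is centred normal with variance $\sigma^{-2}$. The best constant is exactly
$$L+\frac B\sigma\sqrt{\frac N{2\pi}}.$$

b. *Uniform law on an interval of length $\sigma$.* Here $\theta=1/\sigma$ and $S=0$. The best constant is exactly $L+BN/\sigma$.

c. *Gamma law with shape $\alpha\in(1,2)$ and unit scale.* Here $\theta=0$, $S=1-(\alpha-1)/\eta$ and $\mathsf ES=0$. Further, $S\le1$ and $\mathsf P(S<-x)\sim\mathrm{const}\cdot x^{-\alpha}$. Truncation at $T=N^{1/\alpha}$ gives
$$\mathsf E\Big|\sum S_i\Big|=O\big(\sqrt{NT^{2-\alpha}}+NT^{1-\alpha}\big)=O(N^{1/\alpha}).$$
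The sums divided by $N^{1/\alpha}$ converge in law to a nondegenerate stable variable (Feller 1971, Section XVII.5), which gives the matching lower bound. Thus $\Lambda_N$ has the exact order $N^{1/\alpha}$, and every exponent between $1/2$ and $1$ occurs.

d. *A density with $p\le C\min(F,1-F)$.* By (7), $G(c)=c^+$ for $|c|\ge C$. Hence $\theta=0$, $\mathsf ES=0$ and $|S|\le C$, so $\Lambda_N\le C\sqrt N/2$. This covers every density for which $p(y)e^{|y|}$ lies between two positive constants.

For smooth densities with finite Fisher information, an upper bound of order $\sqrt N$ also follows from the usual likelihood-ratio argument. That argument does not cover example d. There the density may have unbounded variation, and then the total variation distance between $\mu$ and its translate by $t$ is not even $O(t)$.

**Remark 3** Corollary 1 fails without monotonicity in the earlier noise. Let the $\eta^j$ be uniform on $[0,1]$, let the decisions be real, and consider

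$$x^1\le y^0+x^0,\qquad x^{j+1}\le y^j+2(x^j-y^{j-1})\quad(1\le j<M),\qquad g^M=\min\big(1,(1-x^M)^+\big).$$

The right-hand sides are 3-Lipschitz, and each contains new additive noise. The optimal decisions are $x^j=y^{j-1}+2^{j-1}x^0$. Hence $Q^0$ has the slope $-2^{M-1}$ at zero.

**Remark 4** Under A.1 and A.3a, with all $\gamma_j$ finite, the Lipschitz property persists if the bound in A.2 holds only in the mean, that is, for the Kantorovich distance. In that case $Q^j(v')-Q^j(v)\le\ell_j\varrho(v,v')$, where

$$\ell_M=(1+\lambda_M)L,\qquad\ell_j=(1+\lambda_j)\Big(\sqrt{1+\kappa_j^2}\,\ell_{j+1}+B\gamma_j\Big).$$

Indeed, let $d=\varrho(u,u')$. By A.1 and the induction hypothesis,

$$g^j(u',y+db^j)\le g^j(u,y)+\sqrt{1+\kappa_j^2}\,\ell_{j+1}d.$$

The sublevel sets of $g^j(u',\cdot)$ are increasing. Therefore removing the shift $db^j$ raises the $\mu_j$-integral of the left side by at most $B\gamma_jd$. Now integrate with respect to the coupling, using $d\le\varrho(v,v')+\|w-w'\|$. We do not claim that these constants are optimal.

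## 4 CONCLUSION

Under A.1, A.2 and A.3a, the worst-case regularity of the expected objective functions is determined exactly. The modulus of continuity is $\omega$, the whole class is Lipschitz precisely when the numbers $\gamma_j$ of the remaining stages are finite, and the best constant is (8). Compensation by moving the decisions multiplies the constant from stage to stage. Compensation by the noise contributes only through a sum of independent random variables, and it needs no constraint qualification. The optimality statements concern the whole class $\mathcal P$. Subclasses, such as convex problems, may admit smaller constants.
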